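# A Square-Root Threshold for Boolean Relaxation with Decoy Groups, and Lower Bounds Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) proved that their Boolean relaxation for sparse group regression is exact on a random ensemble with decoys: a rotated copy of the true features, spread over $\zeta$ times as many groups, fits the data equally well. Their theorem needs the ratio $R$ between the largest and smallest true coefficient magnitudes to be at most $\zeta^{1/4}$. We study how far this can be improved, for groups of constant size and under a signal-strength condition like theirs. With high probability, the relaxation certifies the true support for any given coefficient vector if $R<\sqrt\zeta$, and it fails on explicit vectors if $R>\sqrt\zeta$. For every constant $R$, the true support is still optimal and easy to find when the ridge parameter is small relative to the sample size. The obstacle is proving its optimality. In a high-dimensional regime that includes near-linear sample sizes, we show that a polynomial number of levels of a local semidefinite hierarchy cannot pass $\sqrt\zeta$. Under the bipartite planted clique conjecture, neither can any polynomial-time certifier. With any polynomial number of samples, a planted sparse vector conjecture rules out passing $\kappa\sqrt\zeta$, where $\kappa<2$ is explicit and equals $1$ when each decoy group holds one decoy feature.

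## 1 Introduction

Prior knowledge about groups of features matters most when feature sparsity alone cannot choose between two explanations of the data. A cardinality-constrained program uses this knowledge directly, by limiting both the number of features and the number of groups. The program is combinatorial, but its *Boolean relaxation* is convex (Pilanci et al., 2015; Wang et al., 2023). When the relaxation returns an integral point, it also proves that the point is optimal.

Wang et al. (2023) designed their Random Ensemble II to test this situation. Two $k$-sparse vectors produce the same response. One occupies $h$ groups, and the other occupies $\zeta h$ groups, where $\zeta>1$. Their Theorem 3.2 shows that the relaxation selects the first vector if its nonzero coefficients differ in magnitude by a factor of at most $\zeta^{1/4}$. The theorem does not say whether this restriction comes from the analysis, from the relaxation, or from the problem.

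We show that the exponent can be raised to $1/2$, and we give lower bounds against going further. We make three **contributions**, all for groups of constant size and under the signal-strength condition (3) below.

1) We prove that the threshold of the Boolean relaxation is $\sqrt\zeta$. If the ridge parameter is $o(n)$, where $n$ is the sample size, the true support stays optimal and easy to find for every constant ratio.

2) In the high-dimensional regime (5), we prove matching lower bounds at $\sqrt\zeta$. One is unconditional and covers a hierarchy of semidefinite relaxations. The other assumes the bipartite planted clique conjecture and covers all polynomial-time certifiers.

3) Assuming a planted sparse vector conjecture, we prove that any polynomial number of samples improves the threshold by less than a factor of two. It gives no improvement when each decoy group has one decoy feature. The proof hides a better solution inside the rotation that defines the ensemble.

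### 1.1 Related Works

Our positive result sharpens the dual certificate analysis of Pilanci et al. (2015) and Wang et al. (2023). The main novelty is in the converses. Stronger relaxations for sparse regression include those of Dong et al. (2015), Atamtürk & Gómez (2019), Cifuentes & Li (2026) and Hou et al. (2026). We know of no earlier lower bound for certification on Ensemble II.

Hardness of certification is commonly proved by planting a counterexample that efficient tests cannot detect. T. Wang et al. (2016) and Ding et al. (2021) do this for the restricted isometry property, and Bandeira et al. (2020) do it for constrained principal component analysis. An arbitrary violation of restricted isometry would not suffice here. The planted vector must remove whole groups, respect two budgets, and lower the objective as soon as the ratio exceeds the threshold.

Our first reduction uses the Gaussianization of Ma & Wu (2015), and it adapts the rotations to centered indicator vectors of Brennan & Bresler (2020). Our second builds on the idea of Bandeira et al. (2020) of placing a planted subspace inside a rotationally invariant matrix. The unconditional bound uses a density truncated at degree two, in the spirit of pseudo-calibration (Barak et al., 2019).

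## 2 Boolean Relaxation on Random Ensemble II

Section 2.1 recalls the ensemble. Section 2.2 gives the threshold of the Boolean relaxation. Section 2.3 defines the stronger certificates that our lower bounds cover.

### 2.1 The Ensemble and Its Relaxation

Fix integers $\mathcal G\ge s>t\ge1$ and a real number $R\ge1$. Let $\zeta=s/t$ and $h=k/s$, where $k\to\infty$ through multiples of $st$. We write "w.h.p." for "with probability $1-o(1)$". A vector $w\in\mathbb R^k$ has *range $R$* if $1\le|w_i|\le R$ for all $i$. The data are

$$X=[X_1,\;X_1Q,\;X_3]\in\mathbb R^{n\times d},\qquad y=X_1w+\epsilon .$$

Here $X_1\in\mathbb R^{n\times k}$ and $X_3$ have i.i.d. $\mathcal N(0,1)$ entries, $\epsilon\sim\mathcal N(0,\gamma^2I)$, and $Q$ is uniform among the orthogonal matrices with $Qw=w$. These four objects are independent. We have rescaled the smallest allowed coefficient $\xi$ of Wang et al. (2023) to $1$, so our $\gamma$ is their $\gamma/\xi$.

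We call the three kinds of columns *true*, *decoy* and *filler* features, and we write $v=(v_1,v_2,v_3)$ for the corresponding blocks of $v\in\mathbb R^d$. The true features $S=\{1,\dots,k\}$ are cut into $h$ consecutive blocks of size $s$. The decoys are cut into $\zeta h$ consecutive blocks of size $t$. Each block lies in its own group. The fillers complete a partition into groups of size $\mathcal G$.

Call $v$ *feasible* if its support has at most $k$ features and meets at most $h$ groups. The learning problem is

$$L^*=\min_{v\text{ feasible}}\big\{F(v):=\|y-Xv\|^2+\rho\|v\|^2\big\},\qquad\rho>0. \tag{1}$$

Let $\hat v$ minimize $F$ among vectors supported on $S$, and let $F_S=F(\hat v)$. The Boolean relaxation is

$$L_{\rm BR}=\min_{(u,z)\in\Omega}\big\{G(u):=y^\top(I+\rho^{-1}X\,\mathrm{diag}(u)X^\top)^{-1}y\big\}, \tag{2}$$

where $\Omega$ is given by $0\le u_i\le z_g\le1$ for $i\in g$, $\sum_iu_i\le k$ and $\sum_gz_g\le h$. Thus $L_{\rm BR}\le L^*\le F_S$. Let $(u^*,z^*)$ indicate the true features and their groups.

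Put $K=1+n/\rho$ and $\bar\rho=n/K$. Throughout the paper we assume

$$k\log d=o(n),\qquad \gamma\sqrt{n\log d}=o(\bar\rho). \tag{3}$$

In the original units, with $\xi^2=\Theta(1/k)$, $\gamma\ge1$ and $\rho=n^{1/2+\delta}$, both parts follow from $n^{2\delta}\xi^2/\gamma^2\gg\log d$. The same quantity appears in the success probability of Wang et al. (2023).

Our lower bounds use the following vectors. For fixed $\eta\in(0,1)$, let $w^\eta$ equal $1$ on its first $\ell=st\lfloor\eta k/(st)\rfloor$ coordinates and $R$ on the others. It is constant on every block. We call a true or decoy group *light* or *heavy* according to this value.

### 2.2 The Threshold for Exactness

**Theorem 2.1.** *Assume (3).*

1. *If $R<\sqrt\zeta$ and $w$ has range $R$, then w.h.p. $(u^*,z^*)$ is the unique optimal solution of (2).*
2. *If $R>\sqrt\zeta$ and $w=w^\eta$, then w.h.p. $L_{\rm BR}<F_S$.*

The proof is in Section A of the supplementary materials. To first order, the relaxation values a light true group at $s$ and a heavy decoy group at $tR^2$. The integer program is not misled by this comparison.

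**Theorem 2.2.** *Assume (3) and $\rho=o(n)$. For any fixed $R$ and any $w$ of range $R$, w.h.p. $\hat v$ is the unique minimizer of (1). Moreover, w.h.p. $S$ is recovered by marking the features with $|X_i^\top y|>n/2$ and keeping those in groups with $s$ marked features.*

The proof is in Section B. Beyond the threshold, the remaining task is therefore to prove that $L^*=F_S$.

### 2.3 Stronger Certificates

**A local semidefinite hierarchy.** Let $\mathcal F$ be the set of triples $(v,u,z)$ with $u,z$ Boolean, $u_i\le z_g$ for $i\in g$, and $v_i=0$ whenever $u_i=0$. Let $L_r$ be the supremum of the numbers $\tau$ for which an identity

$$F(v)-\tau=\sum_j\ell_j^2+f_0+f_1\cdot\Big(k-\sum_iu_i\Big)+f_2\cdot\Big(h-\sum_gz_g\Big) \tag{4}$$

holds on $\mathcal F$. Here the $\ell_j$ are affine in $(v,u,z)$. Each of $f_0,f_1,f_2$ is a finite sum of arbitrary nonnegative functions on $\mathcal F$, and each summand depends on the variables of at most $r$ groups.

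Clearly $L_r\le L^*$. The dual bounds of the Boolean relaxation and of the optimal perspective relaxation (Dong et al., 2015) have this form with $r=1$. Level $r$ allows any convexification on $r$-tuples of features, as in Atamtürk & Gómez (2019).

**General certifiers.** A *certifier* is a randomized polynomial-time algorithm that receives an instance and a feasible support $S$, and never accepts when $L^*<F_S$. It *succeeds at $w$* if it accepts the true support w.h.p. An efficiently solvable relaxation gives a certifier by comparing its value with $F_S$.

Our lower bounds hold even if the certifier is also told $w$ and $Q$. As is customary for Gaussian problems, we ignore the rounding of real numbers and take all parameters to be efficiently computable from $k$.

## 3 Lower Bounds for Certification on Random Ensemble II

### 3.1 The High-Dimensional Regime

We first suppose that, for some fixed $\beta>0$,

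$$Kn\le k^{1/2-\beta}\min\{\sqrt d,\;k/K\}. \tag{5}$$

Wang et al. (2023) suggest the choice $\rho=n/\log n$ for near-linear sample size. With that choice, (5) holds whenever $n=k^{1+o(1)}$ and $d\ge k^{1+c}$ for a constant $c>0$. For example, $\gamma=\sqrt k$, $n=\lceil k\log^4k\rceil$ and $d\asymp k^2$ satisfy (3), (5) and $\rho=o(n)$ together.

**Theorem 3.1.** *Assume (3) and (5). Let $R>\sqrt\zeta$ and $w=w^\eta$. Then w.h.p., for all $r\le k^{\beta/3}$,*

$$L_r\le F_S-\Omega\Big(\frac{\bar\rho^2}{\rho}\cdot\frac{k}{K\log k}\Big).$$

To cover all algorithms, we use a weak form of the bipartite planted clique conjecture of Brennan & Bresler (2020). Both conjectures in this paper are meant along every sequence of sizes tending to infinity.

**Conjecture 3.2.** *Fix $c>0$. Let $m,N$ be polynomially related, with $k_1\le m^{1/2-c}$ and $k_2\le N^{1/2-c}$. No randomized polynomial-time test distinguishes, with error $o(1)$, a uniformly random $m\times N$ bipartite graph from one with a uniformly placed $k_1\times k_2$ biclique.*

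**Theorem 3.3.** *Assume (3), (5), $d=k^{O(1)}$ and Conjecture 3.2. If $R>\sqrt\zeta$, then no certifier succeeds at $w^\eta$.*

Both theorems are proved in Section C. Exchanging light true groups for heavy decoy groups gains to first order, but it leaves a large residual. We arrange for a few filler features to cancel this residual at negligible cost.

### 3.2 Any Polynomial Sample Size

When samples are plentiful, the fillers can no longer play this role. We then use the rotation $Q$, starting from the problem of detecting a sparse vector in a random subspace.

**Conjecture 3.4.** *Fix $p\in(0,1/2)$ and $C\ge1$, and let $N=\lceil Cm\rceil$ and $\nu=m^{-C}$. No randomized polynomial-time test distinguishes, with error $o(1)$, a standard Gaussian matrix $Z\in\mathbb R^{N\times m}$ from*

$$x\theta^\top+Z(I-\theta\theta^\top),\qquad x_i=\sqrt{1-\nu^2}\,\frac{b_i-p}{\sqrt{p(1-p)}}+\nu g_i .$$

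*Here $\theta$ is a uniform unit vector, $b_i\sim\mathrm{Bernoulli}(p)$ and $g_i\sim\mathcal N(0,1)$, all independent.*

This is non-Gaussian component analysis with two matched moments and only linearly many samples. Lower bounds for problems of this form are known for statistical queries (Diakonikolas et al., 2017), low-degree polynomials (Mao & Wein, 2021) and sum-of-squares (Diakonikolas et al., 2024). The noise $\nu$ is needed because lattice reduction solves the noiseless problem (Zadik et al., 2022; Diakonikolas & Kane, 2022).

**Theorem 3.5.** *Assume (3), $n,d,K=k^{O(1)}$ and Conjecture 3.4. Suppose that*

$$R>\kappa\sqrt\zeta,\qquad \kappa:=\frac{2}{1+t^{-1/2}}.$$

*Then there is $\eta>0$, depending only on $s,t,R$, such that no certifier succeeds at $w^\eta$.*

The proof is in Section D. We always have $\kappa<2$. For $t=1$ we have $\kappa=1$, which matches Theorem 2.1. The simulations of Wang et al. (2023) use $t=2$, for which $\kappa<1.18$.

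## 4 Conclusion

The coefficient ratio allowed in Random Ensemble II can be raised from $\zeta^{1/4}$ to anything below $\sqrt\zeta$. In regime (5), this is optimal for the local hierarchy up to level $k^{\beta/3}$. Under the bipartite planted clique conjecture it is optimal for every certifier on instances of polynomial size. Under the planted sparse vector conjecture, the exponent $1/2$ is optimal at every polynomial sample size. We have not treated the boundary $R=\sqrt\zeta$. For $t\ge2$ outside regime (5), the best constant between $1$ and $\kappa$ remains open.

# Supplementary Materials

We use three standard facts (Vershynin, 2018).

- **(F1)** For $N\ge m$, the singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$.
- **(F2)** A uniform unit vector in $\mathbb R^N$ has inner product exceeding $x$ in absolute value with a fixed unit vector with probability at most $2e^{-cNx^2}$, for an absolute constant $c>0$.
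- **(F3)** If $mp\ge\log m$, a centered $m\times m$ matrix of i.i.d. Bernoulli$(p)$ entries has norm $O(\sqrt{mp\log m})$ w.h.p. This follows from the matrix Bernstein inequality.

## A Proof of Theorem 2.1

Define

$$M=(I+\rho^{-1}X_1X_1^\top)^{-1},\qquad a=X^\top My/\bar\rho,\qquad \alpha=\bar\rho/\rho .$$

The ridge normal equations give $y-X\hat v=My$ and $\hat v_S=\alpha a_S$. Expanding $F$ yields, for every $\Delta\in\mathbb R^d$,

$$\mathcal E(\Delta):=\frac{F(\hat v+\alpha\Delta)-F_S}{\rho\alpha^2}=\frac{\|X\Delta\|^2}{\rho}+\|\Delta\|^2-2\sum_{i\notin S}a_i\Delta_i. \tag{6}$$

A true feature $i$ vanishes in $\hat v+\alpha\Delta$ exactly when $\Delta_i=-a_i$.

**Lemma A.1.** *Under (3), w.h.p. $\|My\|=o(\bar\rho/\sqrt{\log d})$ and $\|a-(w,w,0)\|_\infty=o(1)$. This also holds for $\rho=\infty$, where $M=I$ and $\bar\rho=n$.*

*Proof.* Let $H=X_1^\top X_1$ and $\phi(x)=x/(1+x/\rho)$. Then $X_1^\top MX_1=\phi(H)$ and $\phi(n)=\bar\rho$. Since $\phi$ is increasing and $\phi(x)/x$ is nonincreasing, we have $|\phi(x)/\bar\rho-1|\le|x/n-1|$. By (F1), the vector $e=\phi(H)w-\bar\rho w$ therefore has norm $O(\bar\rho k/\sqrt n)$.

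The law of $e$ is invariant under orthogonal maps fixing $w$. Its component along $w$ has entries at most $R\|e\|/\sqrt k$ in magnitude, and its other component has a uniform direction in $w^\perp$. By (F2),

$$\|e\|_\infty=O\big(\bar\rho\sqrt{k\log k/n}\big)=o(\bar\rho).$$

The same bound holds for $Q^\top e$, which has the same law and is the corresponding error on the decoys.

For $i\le2k$, the noise term $X_i^\top M\epsilon$ is conditionally Gaussian with variance $O(\gamma^2n)$. By (3), all these terms are $o(\bar\rho)$. This proves the claim for the first $2k$ coordinates.

Finally, $\|MX_1w\|^2=w^\top\phi(H)^2H^{-1}w=O(\bar\rho^2k/n)$ and $\|M\epsilon\|=O(\gamma\sqrt n)$. This bounds $\|My\|$. The fillers are independent of $My$, so their correlations with it are $O(\|My\|\sqrt{\log d})=o(\bar\rho)$. ∎

Only the last sentence uses the distribution of $X_3$.

*Proof of Theorem 2.1.* The function $G$ is convex, and $\partial_iG(u^*)=-\rho\alpha^2a_i^2$.

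Suppose $tR^2<s$, and fix $\lambda>0$ with $s(1-\lambda)>tR^2$. On $\Omega$,

$$\sum_ia_i^2u_i\le\lambda k+\sum_i(a_i^2-\lambda)u_i\le\lambda k+\sum_gz_g\sum_{i\in g}(a_i^2-\lambda)_+ .$$

By Lemma A.1, the inner sum is at least $s(1-\lambda)-o(1)$ for a true group and at most $tR^2+o(1)$ for any other group. So the right side is maximized only at $z^*$. Given $z=z^*$, both inequalities are tight exactly at $u^*$, because $a_i^2-\lambda$ is positive on $S$ and negative on the fillers. Thus $(u^*,z^*)$ uniquely minimizes the linearization of $G$, and by convexity it uniquely minimizes $G$.

Suppose $tR^2>s$ and $w=w^\eta$. Replacing a light true group by a heavy decoy group gives a point of $\Omega$ and raises $\sum a_i^2u_i$ by $tR^2-s+o(1)>0$. This is a descent direction at $u^*$, so $L_{\rm BR}<G(u^*)=F_S$. ∎

## B Proof of Theorem 2.2

We first show that a few decoys of moderate norm cannot stand in for more true features.

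**Lemma B.1.** *There is $c>0$ such that w.h.p. the following holds. For every nonempty $D\subseteq S$, with $j=|D|$, and every $x\in\mathbb R^k$ with $\|x\|_0\le j/\zeta$ and $\|x\|\le4R\sqrt j$,*

$$\|(w-Qx)_D\|\ge c\sqrt j .$$

*Proof.* Let $\bar w=w/\|w\|$, and write $x^\perp$ for the projection of $x$ onto $w^\perp$.

*Small sets.* For $j$-sparse unit vectors $x,x'$,

$$\langle x',Qx\rangle=\langle x',\bar w\rangle\langle x,\bar w\rangle+\langle x'^\perp,Qx^\perp\rangle .$$

The first term is at most $R^2j/k$ in magnitude. Apply (F2) to the second, with a union bound over the $\binom kj^2$ pairs of supports and $1/4$-nets of their unit spheres. W.h.p., for all $j$, every $j\times j$ submatrix of $Q$ then has norm at most

$$O\big(R^2j/k+\sqrt{(j/k)\log(ek/j)}\big).$$

Fix $\eta_0>0$ so that this is at most $1/(8R)$ for $j\le\eta_0k$. For these $j$ we get $\|(Qx)_D\|\le\sqrt j/2$, while $\|w_D\|\ge\sqrt j$.

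*Large sets.* Let $j>\eta_0k$. We may assume $\|x\|\ge\sqrt j/2$. At least a fraction $(1-1/\zeta)/R^2$ of $\|w\|^2$ lies outside the support of $x$. Hence $\|x^\perp\|\ge c_0\sqrt k$ for a constant $c_0>0$.

Fix $D$, $x$ and a subspace of $\mathbb R^D\cap w^\perp$ of dimension $j'=j-3$. The vector $Qx^\perp/\|x^\perp\|$ is uniform on the unit sphere of $w^\perp$. Its projection onto the subspace has density at most

$$\frac{\Gamma((k-1)/2)}{\pi^{j'/2}\,\Gamma((k-1-j')/2)}\le\Big(\frac k{2\pi}\Big)^{j'/2}.$$

The event $\|(w-Qx)_D\|\le2c\sqrt j$ confines this projection to a fixed ball of radius $2c/c_0$. The unit ball in $\mathbb R^{j'}$ has volume at most $(2\pi e/j')^{j'/2}$. So the event has probability at most $(C_0c)^{j-3}$, with $C_0$ independent of $c$.

There are at most $4^k$ choices for $D$ and the support of $x$. For each choice, the admissible vectors have a $c\sqrt j$-net of size at most $(9R/c)^{j/\zeta}$. The total failure probability is at most

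$$\sum_{j>\eta_0k}4^k(9R/c)^{j/\zeta}(C_0c)^{j-3}.$$

Since $\zeta>1$, this tends to zero for a small enough constant $c$. ∎

*Proof of Theorem 2.2.* Suppose $v=\hat v+\alpha\Delta$ is feasible, with $\Delta\ne0$ and $\mathcal E(\Delta)\le0$. Let $D=\{i\in S:v_i=0\}$ and $j=|D|$.

By the feature budget, $\Delta$ has at most $j$ nonzero entries outside $S$. In particular $j\ge1$, by (6). By the group budget, each decoy group in use forces a true group to be empty. Hence $\|\Delta_2\|_0\le j/\zeta$.

Since $\|a\|_\infty\le2R$, equation (6) gives

$$\|X\Delta\|^2/\rho+\|\Delta\|^2\le4R\sqrt j\,\|\Delta\|.$$

Thus $\|\Delta\|\le4R\sqrt j$ and $\|X\Delta\|^2\le4R^2\rho j$.

By (F1), (3) and a union bound, $\|[X_1,X_3]x\|^2\ge n\|x\|^2/2$ for all $2k$-sparse $x$. Applying this to $(\Delta_1+Q\Delta_2,\Delta_3)$ gives $\|\Delta_1+Q\Delta_2\|^2\le8R^2\rho j/n$. Since $\Delta_D=-a_D$ and $\rho=o(n)$, we obtain $\|(w-Q\Delta_2)_D\|=o(\sqrt j)$, uniformly in $v$. This contradicts Lemma B.1.

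For recovery, Lemma A.1 with $\rho=\infty$ shows that the marked features are exactly the true and decoy features. Only the true groups contain $s$ of them. ∎

## C Analysis of the High-Dimensional Regime

### C.1 Swaps

Fix an integer $J$ with $\Lambda:=JtR^2-(J+1)s>0$. A *swap* removes $J+1$ light true groups and adds the decoy features of $J$ heavy decoy groups. It frees one group and at least one feature. Fix $m=\Theta(k)$ swaps on disjoint groups.

Let $\omega_j\in\mathbb R^d$ equal $-a$ on the features removed by swap $j$, equal $a$ on the features it adds, and vanish elsewhere. Let $W=[\omega_1,\dots,\omega_m]$. This matrix does not depend on $X_3$. By Lemma A.1, uniformly in $j$,

$$\|\omega_j\|^2-2\sum_{i\notin S}a_i\omega_{j,i}=-\langle a,\omega_j\rangle=-\Lambda+o(1). \tag{7}$$

The columns of $W$ are bounded and have disjoint supports. The squared norms of the decoy and true parts of $\omega_j$ differ by $\Lambda+o(1)$. Since $Q$ preserves norms, (F1) gives w.h.p.

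$$\|XW\|^2=O(n),\qquad \|X\omega_j\|^2=\Omega(n)\ \text{ for all }j. \tag{8}$$

We will perform a fraction $q=1/(K\log k)$ of the swaps. From (5) and $n\ge k$,

$$\beta\le\tfrac12,\qquad K\le k^{1/4},\qquad K^2n\le k^{3/2-\beta},\qquad d\ge Knk^{2\beta}. \tag{9}$$

### C.2 Proof of Theorem 3.1

We construct a linear functional $\tilde{\mathbb E}$ with $\tilde{\mathbb E}1=1$ that is nonnegative on the right side of (4). It then follows that $L_r\le\tilde{\mathbb E}F$.

*The correlations.* Let $N=\lceil Kn\log k\rceil$. By (9), we can choose $N$ fillers from distinct groups that contain only fillers. Let $Z=[Z_1,\dots,Z_N]$ be their columns, and define

$$\psi_i=-\frac{\sqrt{q(1-q)}}N\,(XW)^\top Z_i\in\mathbb R^m .$$

Let $C$ be the Gram matrix of the $m$ standard basis vectors and the $N$ unit vectors $\psi_i/\|\psi_i\|$. It is indexed by the swaps and the chosen fillers.

Given $XW$, the $\psi_i$ are independent centered Gaussian vectors. Their covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma=\Omega(m\|\Sigma\|)$, by (8). Gaussian concentration gives $\|\psi_i\|^2\ge\operatorname{tr}\Sigma/2$ for all $i$, w.h.p. The inner product of $\psi_i$ with any independent unit vector is conditionally Gaussian with variance at most $\|\Sigma\|$. Hence w.h.p. all off-diagonal entries of $C$ have magnitude at most $\varrho=O(\sqrt{\log k/k})$.

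*The functional.* Fix the data, and introduce independent auxiliary variables.

- For swap $j$, let $B_j\sim\mathrm{Bernoulli}(q)$ and $x_j=(B_j-q)/\sqrt{q(1-q)}$.
- For filler $i$, let $x_i$ take each of the values $\pm1/\sqrt{q'}$ with probability $q'/2$, and $0$ otherwise, where $q'=mq/(2N)\le q$.

All the $x_e$ have mean $0$, variance $1$ and magnitude at most $1/\sqrt{q'}$. Let $\Delta$ equal $WB$ on the first $2k$ coordinates, $\|\psi_i\|x_i$ on the chosen fillers, and $0$ elsewhere. Put $v=\hat v+\alpha\Delta$.

Starting from $(u^*,z^*)$, perform the swaps with $B_j=1$ and switch on the fillers with $x_i\ne0$ and their groups. This defines $(v,u,z)\in\mathcal F$. The variables of each group depend on at most one $x_e$. Define

$$\tilde{\mathbb E}f=\mathbb E[\pi f],\qquad \pi=1+\sum_{e<e'}C_{ee'}x_ex_{e'} .$$

Then $\tilde{\mathbb E}$ agrees with $\mathbb E$ on functions of one variable, and $\tilde{\mathbb E}xx^\top=C$.

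*Squares.* Any affine function of $(v,u,z)$ can be written as $c_0+\sum_e(c_ex_e+\phi_e(x_e))$, where $\phi_e$ is orthogonal to $1$ and $x_e$. The value of $\tilde{\mathbb E}$ on its square is $c_0^2+c^\top Cc+\sum_e\mathbb E\phi_e^2\ge0$.

*Local functions.* Let $T$ be a set of at most $r$ variables, and put $\pi_T=\mathbb E[\pi\mid x_T]$. By (9), $1/q'=O(k^{1/2-\beta}\log^2k)$. Therefore

$$|\pi_T-1|\le r^2\varrho/q'=o(1).$$

So $\tilde{\mathbb E}f\ge0$ for every nonnegative function $f$ of $x_T$.

*Budgets.* Each of the two slacks in (4) has the form $\sigma=c\sum_jB_j-\sum_i\mathbf 1[x_i\ne0]$ for a constant $c\ge1$. Thus $\mathbb E\sigma\ge mq/2$. Write $\sigma=\sum_e\sigma_e(x_e)$. For $e\notin T$,

$$\mathbb E[\pi\sigma_e\mid x_T]=\pi_T\,\mathbb E\sigma_e+\mathbb E[x_e\sigma_e]\sum_{e'\in T}C_{ee'}x_{e'} .$$

The factor $\mathbb E[x_e\sigma_e]$ is $0$ for a filler and $O(\sqrt q)$ for a swap. For $e\in T$, the conditional expectation is $\pi_T\sigma_e$. Summing over $e$ gives

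$$\mathbb E[\pi\sigma\mid x_T]\ge\pi_T\big(mq/2-O(r)\big)-O\big(mr\varrho\sqrt{q/q'}\big).$$

This is positive, because $r=o(mq)$ and the last term is $O(mq\cdot r\varrho/q')=o(mq)$. Hence $\tilde{\mathbb E}[f\sigma]\ge0$ for every nonnegative function $f$ of $x_T$.

*The value.* By the definition of $C$, then (8) and (F1),

$$\tilde{\mathbb E}\|X\Delta\|^2=q^2\|XW\mathbf 1\|^2+q(1-q)\big\|(I-ZZ^\top/N)XW\big\|_F^2=O\big(nmq\,(q+n/N)\big).$$

This is $o(\rho mq)$, since $n/\rho\le K$. The fillers contribute $\sum_i\|\psi_i\|^2=O(mqn/N)=o(mq)$ to $\tilde{\mathbb E}\|\Delta\|^2$, and they contribute zero to the linear term of (6). By (7),

$$\tilde{\mathbb E}\,\mathcal E(\Delta)=-(\Lambda+o(1))\,mq .$$

Multiplying by $\rho\alpha^2=\bar\rho^2/\rho$ proves the theorem. ∎

### C.3 Proof of Theorem 3.3

We map a bipartite graph to an instance. A uniformly random graph will give Ensemble II, and a planted graph will give $L^*<F_S$ w.h.p. A successful certifier would therefore contradict Conjecture 3.2.

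The graph has $m$ rows and $N=\min\{d-2k,k^2\}$ columns. The biclique has sides

$$k_1=\lceil k^{1/2-\beta/3}\rceil,\qquad k_2=\big\lceil k^{-\beta/3}\min\{\sqrt d,k/K\}\big\rceil .$$

These sizes are covered by the conjecture. By (5) and (9),

$$k_1k_2\ge Knk^{\beta/3},\qquad k_2=o(mq). \tag{10}$$

*Step 1: Gaussianization (Ma & Wu, 2015).* Let $\mu=1/\log k$. Let $\varphi_0$ be the standard normal density, and let $\varphi_1$ be the density of $\mathcal N(\mu,1)$ conditioned on being at most $1/(2\mu)$. For large $k$ we have $\varphi_1\le2\varphi_0$. Independently replace each edge by a sample from $\varphi_1$ and each non-edge by a sample from $2\varphi_0-\varphi_1$. Call the resulting matrix $Z$.

In the null case, $Z$ is standard Gaussian. If the biclique is $I_0\times T$, then $Z$ is within $o(1)$ in total variation of $\mu\mathbf 1_{I_0}\mathbf 1_T^\top$ plus a standard Gaussian matrix. We work with this latter law.

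*Step 2: The instance.* Draw $X_1,Q,\epsilon$ as in the ensemble, and compute $y$, $W$ and $XW$. Draw an $m\times m$ matrix $A$ with i.i.d. Bernoulli$(q/k_1)$ entries, and let $\bar A=A-\mathbb EA$. Put

$$\lambda=1+\|XW\bar A\|,\qquad \Xi=-XW\bar A/\lambda .$$

Then $\|\Xi\|\le1$. By (F3), (8) and (9), w.h.p. $\lambda^2=O(nmq\log k/k_1)$. For $i\le N$, let the $i$-th filler column be

$$\Xi Z_i+(I-\Xi\Xi^\top)^{1/2}g_i,$$

where the $g_i$ are fresh standard Gaussian vectors. Draw any remaining fillers independently.

In the null case, the fillers are i.i.d. standard Gaussian given $(X_1,Q,\epsilon,A)$. So the instance has exactly the law of Ensemble II. In the planted case, each filler in $T$ instead has conditional mean $-(\mu/\lambda)XW(b-q\mathbf 1)$. Here $b=A\mathbf 1_{I_0}$ has i.i.d. Binomial$(k_1,q/k_1)$ entries.

*Step 3: A better solution.* Let $B_j=\mathbf 1[b_j\ge1]$. Let $\Delta$ equal $WB$ on the first $2k$ coordinates, and let $\Delta_3=\lambda\mathbf 1_T/(\mu k_2)$. W.h.p. $\sum_jB_j=(1+o(1))mq$. By (10), the swaps free enough features and groups for $T$. So $\hat v+\alpha\Delta$ is feasible.

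By (10) again,

$$\|\Delta_3\|^2=\frac{\lambda^2}{\mu^2k_2}=O\Big(\frac{nmq\log^3k}{k_1k_2}\Big)=o(mq/K).$$

Moreover,

$$X_3\Delta_3=-XW(b-q\mathbf 1)+\|\Delta_3\|\,g, \tag{11}$$

where $g$ is standard Gaussian and independent of $(X_1,Q,\epsilon,A,I_0)$. Hence

$$X\Delta=XW(B-b+q\mathbf 1)+\|\Delta_3\|\,g .$$

We have $\mathbb E(b_j-B_j)^2\le\mathbb E\,b_j(b_j-1)\le q^2$. Since $Kq\to0$, Markov's inequality gives $\|B-b+q\mathbf 1\|^2=o(mq/K)$ w.h.p. With (8), this gives $\|X\Delta\|^2/\rho=o(mq)$.

The fillers in $T$ are not covered by Lemma A.1, so we compute their linear term from (11):

$$\langle a_3,\Delta_3\rangle=-\langle W^\top a,\,b-q\mathbf 1\rangle+\|\Delta_3\|\,\langle My,g\rangle/\bar\rho .$$

Given $(X_1,Q,\epsilon)$, the first term has mean zero and variance $O(mq)$, by (7). The second is conditionally a centered Gaussian with variance $o(mq)$, by the bound on $\|My\|$. Both are $o(mq)$ w.h.p.

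Equations (6) and (7) now give $\mathcal E(\Delta)=-(\Lambda+o(1))mq<0$. ∎

## D Proof of Theorem 3.5

We map the input of Conjecture 3.4 to an instance. As before, the null case will give Ensemble II, and the planted case will give $L^*<F_S$ w.h.p. In this section, the constants in $O(\cdot)$ depend only on $s,t,R$, and those in $O_\eta(\cdot)$ may also depend on $\eta$. We choose $\eta$ small and then let $k\to\infty$.

### D.1 Parameters

Let $\bar R=R/\sqrt\zeta$, $c_1=t^{-1/2}$ and $c_2=(1-1/t)^{1/2}$. Let $\mathcal J=\{1\}$ if $t=1$ and $\mathcal J=\{1,2\}$ otherwise. Sums over $j$ range over $\mathcal J$.

The point $(\tau_1,\tau_2)=\frac{\bar R}2(1+c_1,c_2)$ satisfies $\sum\tau_j^2=\bar R\tau_1$ and $\sum c_j\tau_j=\bar R/\kappa>1$. Shrinking it slightly, we fix positive numbers $\tau_j$, $j\in\mathcal J$, with

$$\sum_j\tau_j^2<\bar R\tau_1,\qquad \chi:=\sum_jc_j\tau_j>1. \tag{12}$$

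There are $N_0=\ell/s$ light true groups and $N_1=(k-\ell)/t$ heavy decoy groups. Put $N_2=(t-1)N_1$. Let the columns of $\iota_1\in\mathbb R^{k\times N_1}$ be the normalized indicators of the heavy decoy blocks. Let the columns of $\iota_2\in\mathbb R^{k\times N_2}$ complete them to an orthonormal basis of each such block. The spaces $E_j=\iota_j(\mathbf 1^\perp)$ are orthogonal to each other and to $w=w^\eta$.

Set

$$p=\eta^4,\quad m=\lfloor\eta^4k\rfloor,\quad J_2=1,\quad J_1=\lceil1/\eta\rceil,\quad J_0=\lceil(1+\sqrt\eta)\,\zeta J_1/\eta\rceil .$$

Write $p_j=J_jp$, $\mu_j=N_jp_j$ and $\mu=\mu_1$. Then

$$p_0=O(\eta^2),\quad p_1,p_2=O(\eta^3),\quad \mu_0=(1+\sqrt\eta+O(\eta))\mu,\quad \mu_2=O(\eta\mu). \tag{13}$$

Choose the constant $C$ of the conjecture so large that $K\nu^2\to0$ and the input has at least $N_0J_0+N_1J_1+N_2J_2$ rows.

For $j\in\{0\}\cup\mathcal J$, form $Y_j\in\mathbb R^{N_j\times m}$ as follows. Each row is the sum of $J_j$ unused input rows, multiplied by $\sqrt{p(1-p)/(1-\nu^2)}$. In the planted case,

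$$Y_j\theta=B_j-p_j\mathbf 1+e_j, \tag{14}$$

where $B_j$ has i.i.d. Binomial$(J_j,p)$ entries and w.h.p. $\|e_j\|=O(\nu\sqrt k)$.

Write $Y_j=\bar Y_j+Y_j^\circ$, where every row of $\bar Y_j$ is the average row of $Y_j$. In both cases, w.h.p.

$$\|\bar Y_j\|=O(\eta\sqrt{\mu_j}),\qquad\text{all singular values of }Y_j^\circ\text{ are }(1+O(\eta))\sqrt{\mu_j}. \tag{15}$$

In the null case this follows from (F1), since $m/N_j=O(\eta^3)$. In the planted case, use a basis whose first vector is $\theta$. Only the first column is then non-Gaussian. Its entries are i.i.d. with the same mean and variance as before, so the bound on $\bar Y_j$ persists. By rotational invariance of the other columns, the Gram matrix of $Y_j^\circ$ has the law obtained in the null case after rescaling the first column by $1+o(1)$.

### D.2 Constructing the Rotation

Draw $X_1,X_3,\epsilon$, and compute $y$ and $a_S$. None of these depends on $Q$. Draw $Q_0$ uniformly among the orthogonal matrices fixing $w$, and let $P$ consist of its first $\ell$ rows. We will output $Q=Q_0U$, where $U$ acts as an orthogonal map $U_j$ on each $E_j$ and as the identity on their orthogonal complement.

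*The target.* Put $\lambda_j=\tau_j\sqrt{s\mu/\mu_j}$ and

$$f=P\sum_j\lambda_jp_j\iota_j\mathbf 1\in\mathbb R^\ell .$$

Then $\|f\|^2\le s\mu\sum_j\tau_j^2p_j=O(\eta^3\mu)$. For a light true group $g$, let $a_g,f_g\in\mathbb R^s$ be the restrictions to its true features. Call $g$ *good* if $\|f_g\|\le\eta$. At most $O(\eta\mu)$ light true groups are not good.

Let $V_0\in\mathbb R^{\ell\times m}$ have the block $(a_g-f_g)Y_{0,g}/(1-p_0)$ for each good $g$, and zero blocks elsewhere. Here $Y_{0,g}$ is row $g$ of $Y_0$. Put

$$V=V_0-P\sum_j\lambda_j\iota_j\bar Y_j .$$

By Lemma A.1, (13) and (15), w.h.p. $\|V\|\le(1+O(\sqrt\eta))\sqrt{s\mu}$.

*Preimages.* We claim that w.h.p. $P$ maps $E_j$ onto $\mathbb R^\ell$, with all $\ell$ singular values at least $c_j-O(\sqrt\eta)$. Indeed, projecting a vector supported on the first $\ell$ coordinates onto $w^\perp$ changes its norm by a factor $1-O(\eta)$. The map $Q_0^\top$ sends these projections to a uniformly random $\ell$-dimensional subspace of $w^\perp$. Represent that subspace as the range of a Gaussian matrix. By (F1), projection onto $E_j$ multiplies each of its norms by at least

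$$\frac{\sqrt{N_j-1}-2\sqrt\ell}{\sqrt k+2\sqrt\ell}=c_j-O(\sqrt\eta).$$

This proves the claim.

Let $\Phi_j'$ be the minimum-norm solution of $P\Phi_j'=(c_j\tau_j/\chi)V$ with columns in $E_j$. Then

$$\|\Phi_j'\|\le(1+O(\sqrt\eta))\,\tau_j\sqrt{s\mu}/\chi .$$

By (15), every singular value of $\lambda_jY_j^\circ$ is at least $(1-O(\eta))\tau_j\sqrt{s\mu}$. Since $\chi>1$, for small $\eta$ we have

$$\Sigma_j:=\lambda_j^2\,Y_j^{\circ\top}Y_j^\circ-\Phi_j'^\top\Phi_j'\succeq0 .$$

The space $E_j\cap\ker P$ has dimension at least $N_j-1-\ell\ge m$. Choose a matrix $O_j$ with $m$ orthonormal columns in it, and set $\Phi_j=\Phi_j'+O_j\Sigma_j^{1/2}$. The columns of $\Phi_j'$ are orthogonal to that space, so

$$\Phi_j^\top\Phi_j=\lambda_j^2\,Y_j^{\circ\top}Y_j^\circ,\qquad P\sum_j\Phi_j=V. \tag{16}$$

By the first identity, there are orthogonal maps $U_j$ of $E_j$ with

$$U_j\,\lambda_j\iota_jY_j^\circ=\Phi_j. \tag{17}$$

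Choose one uniformly. If $P$ is not onto on $E_j$, or $\Sigma_j\not\succeq0$, choose $U_j$ uniformly among all orthogonal maps of $E_j$. Every step takes polynomial time, and $Qw=w$.

### D.3 The Null Case

The matrices $Y_j^\circ$, $j\in\mathcal J$, are independent of each other and of $(\bar Y_j)_j$, $Y_0$, $Q_0$, $X_1$, $X_3$ and $\epsilon$. The law of $\iota_jY_j^\circ$ is invariant under the orthogonal maps of $E_j$.

Both $\Phi_j$ and the fallback event depend on $Y_j^\circ$ only through its Gram matrix. Applying an orthogonal map $O$ to $\iota_jY_j^\circ$ therefore replaces $U_j$ in law by $U_jO^{-1}$ and changes nothing else. Hence the $U_j$ are uniform and independent of $(Q_0,X_1,X_3,\epsilon)$.

It follows that $Q=Q_0U$ is uniform among the orthogonal matrices fixing $w$, independently of $(X_1,X_3,\epsilon)$. The instance has exactly the law of Ensemble II.

### D.4 The Planted Case

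Set $\Delta_2=\sum_j\lambda_j\iota_jB_j$ and $\Delta_3=0$. The map $U$ fixes each vector $\iota_j\mathbf 1$. So (14), (16) and (17) show that the first $\ell$ coordinates of $Q\Delta_2$ equal

$$f+P\sum_j\lambda_j\iota_j\bar Y_j\theta+V\theta=f+V_0\theta,$$

up to an error of norm $O_\eta(\nu\sqrt k)$.

Let $D$ be the set of good groups with $B_{0,g}=1$. For $g\in D$ we have $Y_{0,g}\theta=1-p_0+e_{0,g}$. Thus $Q\Delta_2$ agrees with $a$ on the true features of these groups, up to total error $O_\eta(\nu\sqrt k)$. Define $\Delta_1=-a$ on these features and $\Delta_1=-Q\Delta_2$ on the other true features. Then $\hat v+\alpha\Delta$ vanishes on every group in $D$, and

$$\|\Delta_1+Q\Delta_2\|=O_\eta(\nu\sqrt k). \tag{18}$$

*Feasibility.* By (13) and the law of large numbers, w.h.p. $|D|\ge(1+\sqrt\eta-O(\eta))\mu$. The number of decoy groups in use is at most $\sum_j\mathbf 1^\top B_j\le(1+O(\eta))\mu$, which is less than $|D|$ for small $\eta$. So the group budget holds. Since $t<s$, the feature budget holds too.

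*The value.* By (18) and (F1), $\|X\Delta\|^2/\rho=O_\eta(K\nu^2k)=o(k)$. The law of large numbers gives

$$\|\Delta_2\|^2=\sum_j\lambda_j^2\|B_j\|^2=(1+O(\eta))\,s\mu\sum_j\tau_j^2,$$

$$\langle w,\Delta_2\rangle=\lambda_1R\sqrt t\,\mathbf 1^\top B_1=(1+o(1))\,s\mu\bar R\tau_1 .$$

By (18), $\|\Delta_1\|^2=\|\Delta_2\|^2+o(k)$. The decoy block of $a$ is $Q^\top a_S$, and $\|Q^\top a_S-w\|=\|a_S-w\|=o(\sqrt k)$ for every orthogonal $Q$ fixing $w$. Substituting in (6),

$$\mathcal E(\Delta)=2s\mu\Big(\sum_j\tau_j^2-\bar R\tau_1+O(\eta)\Big)+o(k).$$

For fixed $\eta$, $\mu$ is proportional to $k$. By (12), this value is negative when $\eta$ is small enough. Thus $L^*<F_S$ w.h.p. in the planted case, and a certifier that succeeded at $w^\eta$ would contradict Conjecture 3.4. ∎
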